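\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\BV}{\mathrm{BV}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Exact Gradients without Events:\\
Stochastic Spiking Neural Networks Are Smooth Rate Networks}
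\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a finite stochastic spiking neural network (SSNN) with Brownian membrane noise and a refractory period is exactly equivalent to a smooth noisy rate network with the same weights and one unit per neuron. No limit is taken, and the connectivity, firing rule and reset are arbitrary. Conditionally on the rate network the neurons are independent, and sampling them reproduces the joint law of all spike trains. The rate network is real-analytic in the weights for every continuous driving signal. Backpropagation through it is an unbiased estimator of the gradient of any bounded measurable loss of the spike trains, including the effect of spikes that appear or disappear. For two-state neurons the rate network is a stochastic Wilson--Cowan system, which is thus exact at every network size. We also bound the second moment of the gradient. For $K$ neurons and weights of bounded operator norm it is $K^{1+o(1)}$, and of the optimal order $K$ under smooth stochastic firing, compared with $K^2$ for the likelihood ratio method. For neurons that forget their initial state and weights of small operator norm, we obtain bounds that are uniform in time.
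\end{abstract}

\section{Introduction}

The standard model of a noisy neuron is the \emph{stochastic leaky integrate-and-fire} (SLIF) model. Given an input current $i_t$, its membrane potential evolves between spikes according to
\begin{equation}\label{eq:slif}
 dv_t=\mu(i_t-v_t)\,dt+\sigma\,dB_t .
\end{equation}
The neuron fires either when $v$ reaches a threshold or at a random time with intensity $\lambda(v_t)$, and $v$ is then reset. A network of such neurons is a stochastic spiking neural network (SSNN). To train it one needs the gradient of an expected loss with respect to the synaptic weights.

Holberg and Salvi \cite{HS} model SSNNs as Event SDEs and give conditions under which the spike times are almost surely differentiable. Two difficulties remain. First, their conditions exclude a threshold that is hit by the diffusion \eqref{eq:slif}, and they exclude a reset to rest under additive noise. Second, a derivative of spike times does not determine the derivative of the expected loss. For example, the number of spikes in $[0,T]$ has pathwise derivative zero wherever that derivative exists, although its expectation depends on the weights. Holberg and Salvi note that their loss jumps when a spike appears. They conclude by asking what noise in the dynamics can contribute to learning, and how exact gradients compare with surrogate gradients.

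Neither difficulty arises in \emph{rate networks}, whose units exchange continuous signals. Rate networks are usually regarded as approximations of spiking networks, justified by averaging over many neurons or many spikes. We show that membrane noise makes the passage from spikes to rates exact.

\subsection{Contributions}

Our main result, Theorem~\ref{thm:equiv}, associates a smooth rate unit with every neuron model. Replacing each neuron of an SSNN by its unit, and keeping the weights, gives a network without events from which the law of the SSNN is recovered exactly. The neuron may be any measurable causal device whose synaptic output is bounded and of bounded variation. The network may be recurrent, strongly coupled and of any size.

The idea is to regard part of the noise in the postsynaptic membranes as white noise added to the outputs of the presynaptic neurons. This does not change the law of the network. The neurons then communicate only through their noisy outputs, so they are independent once those outputs are known. Each noisy output is in turn a conditional firing rate plus white noise, and that rate is computed from one neuron alone. For two-state neurons the computation is explicit and gives the Wilson--Cowan equations with a specific noise term (Proposition~\ref{prop:wc}).

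Theorem~\ref{thm:grad} shows that the ordinary derivative of the rate network is an unbiased gradient for the SSNN. It requires no transversality, no commutation condition on the reset and no continuity of the loss. Theorems~\ref{thm:width}--\ref{thm:both} control the second moment of this gradient as the width and the time horizon grow. These bounds involve the weights only through their operator norm, so they cover dense networks with random signed weights of order $K^{-1/2}$.

\section{Related work}

\paragraph{Rate descriptions of spiking networks}
The equations of Wilson and Cowan \cite{WC} describe population averages. For finite networks of two-state neurons they are usually treated as the first term of an expansion \cite{GS,BC}. Mean-field limits of integrate-and-fire populations are proved in \cite{DIRT} and, with a stochastic limit equation, in \cite{HPRS}. Approximate finite-size equations are derived in \cite{SDG}. Schmutz, Brea and Gerstner \cite{SBG} obtain rate dynamics without duplicate neurons in a large-network limit. Grytskyy et al.\ \cite{GTDH} map spiking networks to linear rate models with output noise, within a linear response approximation. We know of no earlier exact equivalence for finite networks with general weights.

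\paragraph{Event-based and surrogate gradients}
Derivatives of spike times underlie EventProp \cite{WP}, the Event SDE framework \cite{HS} and recent differentiable solvers \cite{KKKS}. Klos and Memmesheimer \cite{KM} design deterministic neurons whose spikes can appear or vanish only at the end of a trial. Surrogate gradients \cite{NMZ} replace the derivative of the threshold by a smooth function. They are related to stochastic firing, but in general they are not the gradient of a loss \cite{GZ}.

\paragraph{Unbiased gradients}
Likelihood ratio estimators \cite{Wil,FS} are unbiased for noisy spiking networks, but their variance grows with the number of neurons \cite{WXS}. Pathwise gradients are available for discrete variables that have been smoothed by continuous noise \cite{Rol,JK}. The closest work on networks is Chung's Unbiased Weight Maximization \cite{Chu}. It uses the randomness of the next layer to obtain an unbiased backward pass in layered networks of Bernoulli-logistic units, and it is observed to scale well with width.

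\paragraph{Decoupling and filtering}
Making a quadratic interaction factorise by adding a Gaussian variable is the Hubbard--Stratonovich transformation. Its use under an operator norm condition follows Bauerschmidt and Bodineau \cite{BB}; see \cite{EM} for the interpretation as a noisy channel. In quantum dynamics, Kafri, Taylor and Milburn \cite{KTM} realise a noisy interaction by local measurement and feedback. Our construction is a version of these ideas for causal networks. We use the reference measure, the innovation process and the pathwise form of the filter from classical filtering theory \cite{BaC}, and a contraction argument in the spirit of \cite{DG}. The variance bounds use the smoothness of Schatten norms \cite{BCL}, as is done for random matrix products in \cite{HNTW}.

\section{Stochastic spiking neural networks as rate networks}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_\infty$ for the supremum of $|\cdot|$ over time. The space of continuous real paths on $[0,T]$ started at $0$ is denoted by $\mathcal C$. For a c\`adl\`ag path $x$, let $\|x\|_\BV$ be $\|x\|_\infty$ plus the total variation of $x$. For $y\in\mathcal C$ we set $\int_0^t x\,dy=x_ty_t-\int_{(0,t]}y\,dx$, which is at most $\|x\|_\BV\|y\|_\infty$ in absolute value.

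\subsection{Stochastic spiking neural networks}\label{sec:ssnn}

Consider $K$ SLIF neurons with spike counts $N^k$. Apart from the resets, they follow
\begin{equation}\label{eq:lif}
 dv^k_t=\mu_1(i^k_t-v^k_t)\,dt+\sigma_1\,d\bar B^k_t,\qquad
 di^k_t=-\mu_2 i^k_t\,dt+\sigma_2\,d\check B^k_t+\sum_j w_{jk}\,dN^j_t ,
\end{equation}
with $\mu_1,\mu_2,\sigma_1>0$, $\sigma_2\ge0$ and independent Brownian motions. We allow any firing rule and reset for which two spikes of the same neuron are at least $\delta>0$ apart. The stochastic firing mechanism of \cite[Section 3.1]{HS} has this property, and so does a hard threshold with a refractory period.

Put $c_\delta=1-e^{-\mu_2\delta}$. The \emph{trace} $x^k_t=c_\delta\int_{[0,t]}e^{-\mu_2(t-s)}dN^k_s$ takes values in $[0,1]$. We can write $i=c_\delta^{-1}w^\top x+\check\imath$, where the coordinates of $\check\imath$ are independent Ornstein--Uhlenbeck processes. The first equation in \eqref{eq:lif} becomes $dv=\mu_1(\check\imath-v)\,dt+(\sigma_1/\sqrt2)\,dI$, where
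\begin{equation}\label{eq:net}
 I_t=\int_0^t Wx_s\,ds+\sqrt2\,\bar B_t
\end{equation}
and $W=\sqrt2\,\mu_1(\sigma_1c_\delta)^{-1}w^\top$. Thus $W$ is the weight matrix measured in units of the noise. Neuron $k$ converts the path $I^k$, together with some randomness of its own, into a spike train and a trace. This is the only structure that we use.

\subsection{Model definition}

\begin{definition}[SSNN]\label{def:ssnn}
A \emph{neuron} consists of a random \emph{seed} $\eta$ and a measurable map from $(I,\eta)$, with $I\in\mathcal C$, to an \emph{output} $(x,N)$. Here $x$ is a c\`adl\`ag path in $[0,1]$ and $N$ is a counting path. For every $t$, the output on $[0,t]$ depends only on $\eta$ and $I|_{[0,t]}$. An \emph{SSNN} with weights $W\in\R^{K\times K}$ is a weak solution of \eqref{eq:net} in which $(x^k,N^k)$ is the output of neuron $k$ for $(I^k,\eta^k)$. The seeds are independent and measurable at time $0$.
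\end{definition}

The drift in \eqref{eq:net} is bounded and non-anticipative. By Girsanov's theorem the SSNN therefore exists and is unique in law. In particular, a solution of \eqref{eq:lif} as an Event SDE has this law. The neurons need not be identical. Fixed external inputs can be included in the neuron maps, and further independent noise, rough or discontinuous, in the seeds.

\begin{assumption}\label{ass:bv}
There is a constant $V$ such that $\|x\|_\BV\le V$ for all neurons, inputs and seeds.
\end{assumption}

This holds in Section~\ref{sec:ssnn}, since each neuron fires at most $1+T/\delta$ times.

Fix $\kappa>0$ and let $\W=\{W:\|W\|<\kappa/2\}$. Every weight matrix belongs to $\W$ if $\kappa$ is large enough.

\begin{definition}[Rate unit]\label{def:unit}
Let $u,y\in\mathcal C$. Drive one isolated neuron with the input $u+B$, where $B$ is a standard Brownian motion independent of $\eta$. Define a probability measure for $(B,\eta)$ by
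\begin{equation}\label{eq:pi}
 \pi_t^{u,y}(f)=\frac{\E[f\,g_t]}{\E[g_t]},\qquad
 g_t=\exp\Big(\kappa\int_0^t x_s\,dy_s-\frac{\kappa^2}{2}\int_0^t x_s^2\,ds\Big).
\end{equation}
The \emph{rate unit} of the neuron is the causal map $\Psi_t(u,y)=\pi^{u,y}_t(x_t)\in[0,1]$.
\end{definition}

The unit depends on the neuron and on $\kappa$, but not on the rest of the network. For $W\in\W$ define the $K\times2K$ matrix
\[
 \Sigma(W)=\Big(\kappa^{-1}W^\top,\ \ (\Id-\kappa^{-2}W^\top W)^{1/2}\Big),\qquad\text{so that}\quad \Sigma\Sigma^\top=\Id .
\]

\begin{definition}[Rate network]\label{def:rate}
Let $b=(\beta,\beta')\in\mathcal C^{K}\times\mathcal C^K$. The \emph{rate network} with weights $W\in\W$ driven by $b$ is the system
\begin{equation}\label{eq:rate}
 U_t=\int_0^t Wr_s\,ds+\beta_t,\qquad
 Y_t=\kappa\int_0^t r_s\,ds+\Sigma(W)b_t,\qquad
 r^k_t=\Psi^k_t(U^k,Y^k).
\end{equation}
We write $\pi^k_t$ for the measure \eqref{eq:pi} of neuron $k$ at $(U^k,Y^k)$, and $\pi_t=\bigotimes_k\pi^k_t$.
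\end{definition}

In words, unit $k$ receives $U^k$ and emits $\kappa^{-1}dY^k$, which is its rate plus noise. If $b$ is a Brownian motion, the output noises $\xi=\Sigma b$ are independent across units. Moreover, $U$ equals the weighted sum $\kappa^{-1}WY$ of the outputs plus a Brownian motion independent of $\xi$, with covariance $\Id-\kappa^{-2}WW^\top$.

\begin{theorem}[Exact equivalence]\label{thm:equiv}
Let Assumption~\ref{ass:bv} hold and let $W\in\W$.
\begin{enumerate}[label=(\roman*)]
\item For every continuous $b$, the rate network has a unique solution. It is a measurable, non-anticipative function of $b$, and it is real-analytic in $W\in\W$ for the uniform norm.
\item The SSNN with weights $W$ and a standard Brownian motion $b$ can be constructed on one probability space so that the following holds for every $t\le T$. Conditionally on $b|_{[0,t]}$, the outputs of the $K$ neurons on $[0,t]$ are independent, and the output of neuron $k$ has the law given by $\pi^k_t$. In particular, $r_t=\E[x_t\mid b|_{[0,t]}]$.
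\end{enumerate}
\end{theorem}

Hence an exact sample of the SSNN is obtained by running the rate network and then drawing each spike train separately from $\pi^k_T$. The spikes take no part in the recurrent dynamics.

\begin{remark}
No rough path lift of $b$ is needed in (i). The paths $U$ and $Y$ are always continuous. By dominated convergence, $r$ is continuous too if the trace of the isolated neuron has probability zero of jumping at any prescribed time.
\end{remark}

\subsection{Backpropagation}

A \emph{loss} $L$ is a bounded measurable function of the outputs of all neurons on $[0,T]$. Examples are classification errors, functions of spike counts and signature kernel scores of the spike trains. Let $\E_WL$ be its expectation under the SSNN. The corresponding loss of the rate network is
\[
 \hat L(W,b)=\pi_T(L).
\]
We write $\partial$ for the derivative with respect to $W$ in a direction $H\in\R^{K\times K}$, with $b$ fixed.

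\begin{theorem}[Exact gradients]\label{thm:grad}
Let Assumption~\ref{ass:bv} hold. For every continuous $b$, the function $\hat L$ is real-analytic on $\W$, and
\begin{equation}\label{eq:tangent}
 \partial r^k_t=\Cov_{\pi^k_t}(x^k_t,S^k_t),\qquad
 \partial\hat L=\sum_k\Cov_{\pi_T}(L,S^k_T),
\end{equation}
where
\begin{equation}\label{eq:score}
 S^k_t=\int_0^t(W\partial r_s+Hr_s)^k\,dB^k_s+\kappa^2\int_0^t x^k_s\,\partial r^k_s\,ds
 +\kappa\int_0^t x^k_s\,(\partial\Sigma\,db_s)^k .
\end{equation}
If $b$ is a standard Brownian motion, then $\nabla_W\hat L$ has moments of all orders, and
\[
 \E_WL=\E\hat L,\qquad \nabla_W\,\E_WL=\E\,\nabla_W\hat L .
\]
\end{theorem}

The two networks therefore have the same objective function. Weights trained in the rate network can be copied into the spiking network without changing the expected loss.

\begin{remark}\label{rem:surrogate}
Define the kernel $R^k$ by $\Cov_{\pi^k_t}(x^k_t,\int_0^t a\,dB^k)=\int_0^tR^k(t,s)a_s\,ds$ for $a\in L^2$. Then \eqref{eq:tangent} is a linear Volterra equation in which different coordinates of $\partial r$ are coupled only through $W$. Its transpose is a backward pass that alternates multiplication by $W^\top$ with operations on single neurons. This is the structure of surrogate gradient training. Here $R^k$ takes the place of the surrogate derivative, and the last two terms of \eqref{eq:score} are the further terms needed for exactness.
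\end{remark}

\subsection{A closed-form example}\label{sec:wc}

Suppose that $x^k_t\in\{0,1\}$. A neuron in state $0$ fires at rate $\lambda(v^k_t)$ and moves to state $1$, from which it returns at rate $\mu>0$. The potentials follow
\begin{equation}\label{eq:two}
 dv_t=(-v_t+Wx_t)\,dt+d\bar B_t .
\end{equation}
Assume that $\lambda$ is $C^1$ with bounded derivative and that $0<\lambda_-\le\lambda\le\lambda_+$. Let $v_0$ be deterministic and let the $x^k_0$ be independent with means $r^k_0\in(0,1)$. These neurons respond smoothly to their input, so the noise $B$ in Definition~\ref{def:unit} can be left out.

\begin{proposition}[The Wilson--Cowan equations are exact]\label{prop:wc}
Let $W\in\W$, let $b=(\beta,\beta')$ be a standard Brownian motion and put $\xi=\Sigma(W)b$. Consider the It\^o equations
\begin{equation}\label{eq:wc}
\begin{aligned}
 dv_t&=(-v_t+Wr_t)\,dt+d\beta_t,\\
 dr^k_t&=\big(\lambda(v^k_t)(1-r^k_t)-\mu r^k_t\big)\,dt+\kappa\,r^k_t(1-r^k_t)\,d\xi^k_t .
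\end{aligned}
\end{equation}
The processes $v$ in \eqref{eq:two} and \eqref{eq:wc} have the same law. They can be coupled so that they coincide and so that, given $b|_{[0,t]}$, the states $x^k_t$ are independent Bernoulli variables with means $r^k_t$.
\end{proposition}

System \eqref{eq:wc} is an SDE in $2K$ dimensions and can be passed to a standard differentiable solver. It needs one matrix square root per weight update and no root finding.

\section{Training stochastic spiking neural networks}

We now bound the second moment of $\nabla_W\hat L$, with $b$ a standard Brownian motion. For a loss $L$, let $\ell_k$ bound the change in $L$ when the output of neuron $k$ alone is changed, and put $\ell=(\ell_1,\dots,\ell_K)$. The norm $|\ell|$ is of order one for a bounded loss on a fixed number of output neurons, and also for a Lipschitz function of a linear readout of unit norm.

\begin{remark}[The relevant scale]\label{rem:scale}
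Take identical neurons, $W=0$ and a non-constant loss that depends on neuron $1$ only. The derivatives of $\E_WL$ in $W_{12},\dots,W_{1K}$ all equal one number $\gamma_0$, which does not depend on $K$. Every unbiased estimator therefore has second moment at least $(K-1)\gamma_0^2$, and order $K$ cannot be improved in general. The likelihood ratio estimator with a constant baseline $c$ has entries $2^{-1/2}(L-c)\int_0^Tx^k\,d\bar B^j$. The entries with $j,k\neq1$ alone contribute at least $\frac12(K-1)^2\Var(L)\,\E\int_0^T(x^1_s)^2ds$ to its second moment.
\end{remark}

\subsection{Wide networks}

The sharpest bound uses the following condition.

\begin{assumption}\label{ass:lip}
There is a constant $G$ such that the following holds for all neurons, $t\le T$, $I\in\mathcal C$ and $a\in L^2$. The law of the output on $[0,t]$ for the input $I+\int_0^\cdot a$ is at most $\exp(G\int_0^t|a_s|\,ds)$ times its law for the input $I$.
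\end{assumption}

This holds for \eqref{eq:lif}, with reset to rest or by subtraction, if the neuron fires with intensity $\lambda(v)$ outside a refractory period of fixed length, $\lambda$ is bounded and $\log\lambda$ is Lipschitz (Lemma~\ref{lem:examples}).

\begin{theorem}\label{thm:width}
Let Assumption~\ref{ass:bv} hold and let $W\in\W$.
\begin{enumerate}[label=(\roman*)]
\item For every loss and every even integer $p\ge2$,
\[
 \E|\nabla_W\hat L|^2\le 64\,\kappa^{-2}e^{24p\kappa^2T}\,K^{1+2/p}\,|\ell|^2 .
\]
For fixed $\kappa$ and $T$, choosing $p$ of order $\sqrt{\log K}$ gives $K^{1+o(1)}|\ell|^2$.
\item If $L^k$ is a $[0,1]$-valued loss depending on neuron $k$ only, for $k=1,\dots,K$, then
\[
 \frac1K\sum_k\E|\nabla_W\hat L^k|^2\le64\,\kappa^{-2}e^{48\kappa^2T}K .
\]
\item If Assumption~\ref{ass:lip} also holds, then $\E|\nabla_W\hat L|^2\le CK|\ell|^2$ for every loss, where $C$ depends only on $\kappa,T,V$ and $G$.
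\end{enumerate}
\end{theorem}

The constants in (i) and (ii) do not depend on the neuron model.

\subsection{Long horizons}

The bounds above grow exponentially with $T$. This growth disappears if an isolated neuron forgets its initial state and $\|W\|$ is below a constant. In this section the neurons are defined for all $t\ge0$.

\begin{assumption}\label{ass:forget}
There are $m>0$ and $A\ge1$ such that each neuron has the following structure. It has a state $z_n$ at time $nm$, in a standard Borel space with a measurable metric $d\le1$. Its seed consists of independent variables $z_0,\eta_0,\eta_1,\dots$. The state $z_{n+1}$ and the trace on the block $[nm,(n+1)m]$ are functions of $z_n$, $\eta_n$ and the increments of the input on that block. Finally, run two copies through a block from any states $z,z'$, with the same $\eta_n$ and the same input $u+B$, where $u$ is any continuous path. Then, on that block,
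\[
 \|x\|_\BV\le A,\qquad \E\|x-x'\|_\BV\le A\,d(z,z'),\qquad \E\,d(z_{n+1},z'_{n+1})\le\tfrac18\,d(z,z').
\]
\end{assumption}

This holds for \eqref{eq:lif} with $\sigma_2=0$, reset to rest, a refractory period of fixed length, and any measurable intensity with $0<\lambda_-\le\lambda\le\lambda_+$ (Lemma~\ref{lem:examples}).

We consider losses $L_t=\phi(x_t)$, where $\phi$ is $\ell_k$-Lipschitz in its $k$th argument, and put $\hat L_t=\pi_t(L_t)$.

\begin{theorem}\label{thm:time}
Under Assumption~\ref{ass:forget} there are $c,C>0$, depending only on $m$ and $A$, with the following property. If $p\ge2$ is even and $\kappa\le c/\sqrt p$, then for all $K$ and all $W\in\W$,
\[
 \sup_{t\ge0}\E|\nabla_W\hat L_t|^2\le Cp\,K^{1+2/p}|\ell|^2,\qquad
 \sup_{t\ge0}\frac1K\sum_k\E|\nabla_Wr^k_t|^2\le CK .
\]
\end{theorem}

For two-state neurons we obtain the optimal order in width and time simultaneously, for every $\phi$. In this case $\hat L_t$ is the multilinear extension of $\phi:\{0,1\}^K\to\R$, evaluated at $r_t$.

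\begin{theorem}\label{thm:both}
In the setting of Section~\ref{sec:wc} there are $c,C>0$, depending only on $\lambda$ and $\mu$, such that for $\kappa\le c$, all $K$, all $W\in\W$ and all $t\ge0$,
\[
 \E\,\nabla_W\hat L_t=\nabla_W\,\E_WL_t,\qquad \E|\nabla_W\hat L_t|^2\le CK|\ell|^2 .
\]
\end{theorem}

By convexity, the bounds of both theorems also hold for time averages of such losses. The smallness condition does not depend on $K$, and it allows the absolute row sums of $W$ to be of order $\sqrt K$.

\section{Conclusion}

We have shown that membrane noise turns a spiking network into a smooth rate network, exactly and at every size. This gives one answer to the question in \cite{HS} of what noise contributes to learning. It makes the gradient of the expected loss accessible to ordinary backpropagation, for any firing rule, with a second moment of optimal or nearly optimal order in the width.

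The results have limitations. The equivalence needs white noise in the variable that receives the synaptic current, and the finite-horizon constants deteriorate as this noise vanishes. For SLIF neurons the rate unit is a one-neuron filter, which is in general infinite-dimensional. We have not analysed its discretisation, and we report no experiments. The bounds that are uniform in time require a small operator norm, and we have not established them for a hard threshold. We also do not know whether the factor $K^{o(1)}$ in Theorem~\ref{thm:width}(i) is necessary.

\appendix
\section*{Appendix}

Appendix~\ref{app:unit} establishes the regularity of the rate units. Appendix~\ref{app:main} proves the equivalence and the gradient formula. Appendices~\ref{app:width} and~\ref{app:time} prove the bounds for wide networks and for long horizons. Appendix~\ref{app:wc} treats two-state neurons, and Appendix~\ref{app:ex} verifies the assumptions for SLIF neurons.

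\section{Rate units}\label{app:unit}

For $a\in L^2[0,T]$ and $h\in\mathcal C$ put
\[
 S_t(a,h)=\int_0^ta\,dB+\kappa\int_0^tx\,dh .
\]
Let $\mathcal B$ be the Banach algebra of bounded Borel functions on $[0,T]$ with the uniform norm.

\begin{lemma}\label{lem:unit}
Let Assumption~\ref{ass:bv} hold, let $u,y\in\mathcal C$, and let $f$ be a bounded measurable function of the output on $[0,t]$.
\begin{enumerate}[label=(\roman*)]
\item We have
$\pi_t^{u+\int a,\;y+h}(f)=\pi_t^{u,y}\big(fe^{S_t(a,h)}\big)\big/\pi_t^{u,y}\big(e^{S_t(a,h)}\big)$.
\item This expression is real-analytic in $(a,h)\in L^2\times\mathcal C$, and its derivative at $0$ is $\Cov_{\pi_t^{u,y}}(f,S_t(a,h))$. The same holds for a product of $K$ such measures, with $S_t$ replaced by the sum of the $K$ corresponding terms. The map $(a,h)\mapsto\Psi(u+\int a,y+h)$ is real-analytic with values in $\mathcal B$.
\item We have $\pi^{u,y}_t\big(|\int_0^ta\,dB|^2\big)\le(8\kappa V\|y\|_\infty+4\kappa^2T+2)\int_0^ta_s^2\,ds$.
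\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $y$ by $y+h$ multiplies $g_t$ by $\exp(\kappa\int_0^tx\,dh)$. By the Cameron--Martin theorem, replacing $u$ by $u+\int a$ amounts to inserting $\exp(\int_0^ta\,dB-\frac12\int_0^ta^2)$ in both expectations in \eqref{eq:pi}. The deterministic factor cancels, which proves (i).

Put $M=\kappa V\|y\|_\infty+\kappa^2T/2$, so that $|\log g_t|\le M$. Uniformly in $t$,
\[
 \big(\E|S_t(a,h)|^n\big)^{1/n}\le\sqrt n\,\|a\|_{L^2}+\kappa V\|h\|_\infty .
\]
Expanding the exponential therefore writes $\E[fg_te^{S_t}]$ as a power series in $(a,h)$. It converges on bounded sets, uniformly in $t$ and in $|f|\le1$. By Jensen's inequality, $\E[g_te^{S_t}]\ge\exp(-M-\kappa V\|h\|_\infty)$. The quotient is thus analytic, also as an element of $\mathcal B$ when $f=x_t$. Its linear term is the stated covariance. The argument for products is identical. This proves (ii).

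For (iii), we may assume $\int_0^ta^2=1$. Then $X=\int_0^ta\,dB$ is standard normal under the law of $(B,\eta)$, with respect to which $\pi=\pi_t^{u,y}$ has density at most $e^{2M}$. Jensen's inequality gives $\exp(\pi(X^2)/4)\le\pi(e^{X^2/4})\le\sqrt2\,e^{2M}$. Hence $\pi(X^2)\le8M+2$.
\end{proof}

\begin{lemma}\label{lem:sigma}
The map $\Sigma$ is real-analytic on $\W$, and $\kappa|\partial\Sigma|\le2|H|$.
\end{lemma}

\begin{proof}
The matrix $P=(\Id-\kappa^{-2}W^\top W)^{1/2}$ is given by a convergent binomial series, and its eigenvalues are at least $\sqrt3/2$. Differentiating $P^2$ gives $P\,\partial P+\partial P\,P=-\kappa^{-2}(H^\top W+W^\top H)$. In an eigenbasis of $P$ this yields $\sqrt3\,|\partial P|\le2\kappa^{-2}\|W\|\,|H|\le|H|/\kappa$. Hence $\kappa^2|\partial\Sigma|^2\le\frac43|H|^2$.
\end{proof}

\section{Proofs of Theorems \ref{thm:equiv} and \ref{thm:grad}}\label{app:main}

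In this appendix, $c$ denotes constants that depend only on $K,T,\kappa$ and $V$.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
\emph{Step 1: the rate network.} Fix $b$. For $r\in\mathcal B^K$, define $U$ and $Y$ by the first two equations of \eqref{eq:rate}, and put $\Gamma(W,r)^k=\Psi^k(U^k,Y^k)$. By Lemmas~\ref{lem:unit} and~\ref{lem:sigma}, the map $\Gamma:\W\times\mathcal B^K\to\mathcal B^K$ is analytic. Its values lie in the closed convex set $\mathcal B_1$ of $[0,1]^K$-valued paths.

For $r\in\mathcal B_1$ we have $\|Y^k\|_\infty\le\kappa T+\|b\|_\infty$. For a direction $e\in\mathcal B^K$, apply Lemma~\ref{lem:unit}(ii) and (iii) with $a=(We)^k$ and $h=\kappa\int e^k$. This gives
\begin{equation}\label{eq:volterra}
 |(D_r\Gamma\,e)_t|^2\le c_b\int_0^t|e_s|^2ds,\qquad c_b=c(1+\|b\|_\infty).
\end{equation}
Integrating along a segment gives the same inequality for differences of $\Gamma$ on $\mathcal B_1$. The $n$th iterate of $\Gamma$ therefore has Lipschitz constant at most $((c_bT)^n/n!)^{1/2}$ on $\mathcal B_1$. So $\Gamma$ has a unique fixed point, which is the limit of the iterates started at $0$. These iterates are measurable and non-anticipative in $b$, and hence so is the limit. By \eqref{eq:volterra}, $D_r\Gamma$ has spectral radius zero, so $\Id-D_r\Gamma$ is invertible. The analytic implicit function theorem completes the proof of (i).

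\emph{Step 2: the spiking network.} Under a measure $\QQ$, let $Z$ and $B$ be standard Brownian motions in $\R^{2K}$ and $\R^K$. Let them be independent of each other and of the seeds. Let $(\F_t)$ be generated by $Z$, $B$ and the seeds, and $(\G_t)$ by $Z$ alone. Let $U$ consist of the first $K$ coordinates of $Z$, and put $Y=\Sigma Z$. Let $(x^k,N^k)$ be the output of neuron $k$ for the input $I^k=U^k+B^k$.

Let $g^k_t$ be the weight in \eqref{eq:pi} for $x^k$ and $Y^k$. Since $x$ has finite variation and $Y$ is continuous, the pathwise integrals agree with It\^o integrals. Since $|\Sigma^\top x|=|x|$, we obtain the identity on which the proof rests:
\begin{equation}\label{eq:factor}
 \prod_kg^k_t=\exp\Big(\int_0^t\kappa\Sigma^\top x_s\cdot dZ_s-\frac12\int_0^t|\kappa\Sigma^\top x_s|^2ds\Big).
\end{equation}
The right side is a martingale because $x$ is bounded. Define $d\PP=\prod_kg^k_T\,d\QQ$ and
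\[
 \tilde Z_t=Z_t-\kappa\Sigma^\top\int_0^tx_s\,ds .
\]
By Girsanov's theorem, $(\tilde Z,B)$ is a standard $(\F_t)$-Brownian motion under $\PP$, and the law of the seeds is unchanged. The first $K$ coordinates of $\kappa\Sigma^\top x$ are $Wx$. If $\tilde\beta$ denotes the first $K$ coordinates of $\tilde Z$, it follows that
\[
 I_t=\int_0^tWx_s\,ds+\tilde\beta_t+B_t .
\]
This is \eqref{eq:net} with $\bar B=(\tilde\beta+B)/\sqrt2$. Under $\PP$ we have thus constructed the SSNN.

\emph{Step 3: conditional independence.} Under $\QQ$, the pairs $(B^k,\eta^k)$ are independent of each other and of $\G_t$. Given $\G_t$, the factor $g^k_t$ is a function of $(B^k,\eta^k)$ alone. For $\F_t$-measurable and $\PP$-integrable $F$, Bayes' formula therefore gives
\begin{equation}\label{eq:bayes}
 \E_\PP[F\mid\G_t]=\frac{\E_\QQ[F\prod_kg^k_t\mid\G_t]}{\E_\QQ[\prod_kg^k_t\mid\G_t]}
 =\Big(\bigotimes_k\pi_t^{U^k,Y^k}\Big)(F),
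\end{equation}
where $Z$ is held fixed on the right. In particular, $r^k_t:=\Psi^k_t(U^k,Y^k)$ equals $\E_\PP[x^k_t\mid\G_t]$.

\emph{Step 4: the driving signal.} Define
\begin{equation}\label{eq:innov}
 b_t=Z_t-\kappa\Sigma^\top\int_0^tr_s\,ds=\tilde Z_t+\kappa\Sigma^\top\int_0^t(x_s-r_s)\,ds .
\end{equation}
The first expression shows that $b$ is $(\G_t)$-adapted. The second shows that it is a $(\G_t)$-martingale under $\PP$ with quadratic variation $t\,\Id$. By L\'evy's theorem it is a standard Brownian motion.

Take the first $K$ coordinates of the first expression, and separately multiply that expression by $\Sigma$. This gives the equations for $U$ and $Y$ in \eqref{eq:rate}. By Step 1, $(U,Y,r)$ is the solution of the rate network driven by $b$. In particular $r$, and hence $Z$, is a non-anticipative function of $b$. So $b$ generates $(\G_t)$, and (ii) follows from \eqref{eq:bayes}.
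\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
For fixed $b$, the maps $W\mapsto Wr\in(L^2)^K$ and $W\mapsto Y\in\mathcal C^K$ are analytic. Their derivatives are $a=W\partial r+Hr$ and $h=\kappa\int\partial r+\partial\Sigma\,b$. Lemma~\ref{lem:unit}(ii) and the chain rule give the analyticity of $\hat L$ and the formulas \eqref{eq:tangent} and \eqref{eq:score}.

Let $|H|\le1$. Lemmas~\ref{lem:unit}(iii) and~\ref{lem:sigma} give
\[
 |\partial r_t|^2\le\sum_k\pi^k_t(|S^k_t|^2)\le c(1+\|b\|_\infty)\int_0^t|\partial r_s|^2ds+c(1+\|b\|_\infty)^2 .
\]
By Gronwall's inequality, uniformly in $W\in\W$,
\begin{equation}\label{eq:apriori}
 \|\partial r\|_\infty\le e^{c(1+\|b\|_\infty)},\qquad |\partial\hat L|\le e^{c(1+\|b\|_\infty)}\sup|L| .
\end{equation}
For Brownian $b$, these bounds have moments of all orders. Theorem~\ref{thm:equiv}(ii) gives $\E_WL=\E\hat L(W,b)$ for every $W\in\W$, and the law of $b$ does not depend on $W$. By \eqref{eq:apriori} we may differentiate under the expectation.
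\end{proof}

\section{Proof of Theorem \ref{thm:width}}\label{app:width}

We work under the measure $\PP$ of Appendix~\ref{app:main}. Fix an even integer $p\ge2$. For a random matrix $X$ put
\[
 \|X\|_p=\big(\tr(XX^\top)^{p/2}\big)^{1/p},\qquad \|X\|_{(p)}=\big(\E\|X\|_p^p\big)^{1/p}.
\]
We have $\|X\|\le\|X\|_p$ and $\|PXP'\|_p\le\|P\|\,\|X\|_p\|P'\|$. Conditional expectation does not increase $\|\cdot\|_{(p)}$.

\begin{lemma}\label{lem:bdg}
Let $X$ be a progressively measurable process of $K\times n$ matrices, with moments of every order bounded on $[0,T]$. Then
\[
 \Big\|\int_s^t\diag(dB_u)X_u\Big\|_{(p)}^2\le(p-1)\int_s^t\|X_u\|_{(p)}^2\,du .
\]
\end{lemma}

\begin{proof}
Let $F(M)=\|M\|_p^p$. The second derivative $D^2F(M)[X,X]$ is a sum of $p(p-1)$ traces. Each contains $p-2$ factors $M$ or $M^\top$ and two factors $X$ or $X^\top$. By H\"older's inequality for Schatten norms, the sum is at most $p(p-1)\|M\|_p^{p-2}\|X\|_p^2$.

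Let $E_k$ be the projection on coordinate $k$, and let $\varepsilon$ be a diagonal matrix of independent uniform signs. Since $\|\varepsilon X\|_p=\|X\|_p$,
\[
 \sum_kD^2F(M)[E_kX,E_kX]=\E_\varepsilon D^2F(M)[\varepsilon X,\varepsilon X]\le p(p-1)\|M\|_p^{p-2}\|X\|_p^2 .
\]
Let $M_t$ be the stochastic integral and $\varphi(t)=\E F(M_t)$. It\^o's formula and H\"older's inequality give $\varphi'\le\frac12p(p-1)\varphi^{1-2/p}\|X_t\|_{(p)}^2$ almost everywhere. Hence $((\varphi+\epsilon)^{2/p})'\le(p-1)\|X_t\|_{(p)}^2$ for every $\epsilon>0$. Integrate and let $\epsilon\to0$.
\end{proof}

The vectors $\partial r_t$ and $(S^k_t)_k$ are linear in $H$. We regard them as $K\times K^2$ matrices $J_t$ and $S_t$. The integrand of $dB^k$ in \eqref{eq:score} is $(\G_t)$-adapted. Under $\QQ$ it is independent of $B$, so its It\^o integral coincides, given $\G_t$, with the Wiener integral used in Lemma~\ref{lem:unit}. The same holds under the equivalent measure $\PP$.

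Let $f_k$ be a function of the output of neuron $k$ on $[0,t]$, with oscillation at most $1$. We allow $f_k$ to depend measurably on $\G_t$. Let $J^f_t$ be the matrix with rows $\Cov_{\pi^k_t}(f_k,S^k_t)$. By \eqref{eq:bayes},
\begin{equation}\label{eq:cond}
 J^f_t=\E\big[\diag(f_k-\pi^k_t(f_k))\,S_t\,\big|\,\G_t\big],\qquad\text{so}\qquad\|J^f_t\|_{(p)}\le\|S_t\|_{(p)} .
\end{equation}
The choice $f_k=x^k_t$ gives $J_t$. For a loss $L$, let $f_k$ be $\ell_k^{-1}$ times the integral of $L$ under $\bigotimes_{j\ne k}\pi^j_T$, and put $f_k=0$ if $\ell_k=0$. Then $f_k$ has oscillation at most $1$, and \eqref{eq:tangent} reads
\begin{equation}\label{eq:loss}
 \nabla_W\hat L=\ell^\top J^f_T,\qquad\text{so}\qquad|\nabla_W\hat L|\le|\ell|\,\|J^f_T\| .
\end{equation}

Put $\Lambda=K^{1/2+1/p}$ and $j_t=\sup_{s\le t}\|J_s\|_{(p)}$. The latter is finite by \eqref{eq:apriori}.

\begin{lemma}\label{lem:incr}
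For $s\le t$ and $\Delta=t-s$,
\[
 \|S_t-S_s\|_{(p)}\le(\kappa j_t+4\Lambda)\big(\sqrt{p\Delta}+\kappa\Delta\big).
\]
\end{lemma}

\begin{proof}
We bound the three terms of \eqref{eq:score} in turn. The map $H\mapsto Hr_u$ has $K$ singular values, each equal to $|r_u|\le\sqrt K$. Its Schatten norm is thus at most $\Lambda$. By Lemma~\ref{lem:bdg}, the first term contributes at most $\sqrt{p\Delta}\,(\kappa j_t/2+\Lambda)$. The second contributes at most $\kappa^2\Delta j_t$.

The third term is the composition of two maps. The first is $H\mapsto\kappa\,\partial\Sigma$, whose norm is at most $2$. The second sends a $K\times2K$ matrix with rows $P_k$ to $(P_k\cdot\zeta_k)_k$, where $\zeta_k=\int_s^tx^k\,db\in\R^{2K}$. Its singular values are the numbers $|\zeta_k|$. By \eqref{eq:innov},
\[
 |\zeta_k|\le\Big|\int_s^tx^k\,d\tilde Z\Big|+\kappa\Delta\sqrt K .
\]
Apply the scalar case of Lemma~\ref{lem:bdg} to each of the $2K$ coordinates, and then Minkowski's inequality in $L^{p/2}$. This gives $(\E|\zeta_k|^p)^{1/p}\le\sqrt K(\sqrt{2p\Delta}+\kappa\Delta)$. So the third term contributes at most $2\Lambda(\sqrt{2p\Delta}+\kappa\Delta)$. Add the three bounds and use $1+2\sqrt2\le4$.
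\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Put $q_t=4\Lambda/\kappa+\sup_{s\le t}\|S_s\|_{(p)}$, which is finite by Lemma~\ref{lem:incr}. By \eqref{eq:cond}, $\kappa j_t+4\Lambda\le\kappa q_t$. If $\Delta\le(16p\kappa^2)^{-1}$, then $\kappa(\sqrt{p\Delta}+\kappa\Delta)\le\frac12$, and Lemma~\ref{lem:incr} gives $q_{t+\Delta}\le q_t+\frac12q_{t+\Delta}$. So $q$ at most doubles over each such interval, and
\[
 \|S_T\|_{(p)}\le\frac{4\Lambda}\kappa\,2^{\lceil16p\kappa^2T\rceil}\le\frac{8\Lambda}\kappa\,e^{12p\kappa^2T}.
\]
Together with \eqref{eq:cond} and \eqref{eq:loss}, this proves (i). For (ii), take $p=2$ and $f_k=L^k$. The rows of $J^f_T$ are then the gradients $\nabla_W\hat L^k$, and $\|\cdot\|_2$ is the Frobenius norm.

For (iii), we may shift each $f_k$ so that it takes values in $[0,1]$. Assumption~\ref{ass:lip} applies to both expectations in \eqref{eq:pi}, and in both directions. Replacing $u$ by $u+\int a$ therefore changes $\pi_t^{u,y}(f_k)$ by a factor between $\exp(-2G\int_0^t|a|)$ and $\exp(2G\int_0^t|a|)$. Differentiating, we find
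\[
 \Big|\Cov_{\pi^k_t}\Big(f_k,\int_0^ta\,dB^k\Big)\Big|\le2G\int_0^t|a_s|\,ds .
\]
This linear functional of $a$ thus has a kernel bounded by $2G$. Also $|\Cov(f_k,x^k_s)|\le1$ and $|\Cov(f_k,\int_0^tx^k\,db)|\le V\|b\|_\infty$. The kernels of different neurons act as diagonal matrices, and the third term of \eqref{eq:score} factorises as in Lemma~\ref{lem:incr}. Hence, for every $b$,
\[
 \|J^f_t\|\le(G\kappa+\kappa^2)\int_0^t\|J_s\|\,ds+2GT\sqrt K+2V\|b\|_\infty .
\]
Apply Gronwall's inequality with $f_k=x^k_t$, and insert the result for general $f$. This gives
\[
 \|J^f_T\|\le e^{(G\kappa+\kappa^2)T}\big(2GT\sqrt K+2V\|b\|_\infty\big).
\]
Since $\E\|b\|_\infty^2\le8KT$ by Doob's inequality, (iii) follows from \eqref{eq:loss}.
\end{proof}

\section{Proof of Theorem \ref{thm:time}}\label{app:time}

We first show that a rate unit inherits the forgetting of its neuron. For a continuous path $y$ put
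\[
 \omega_n(y)=\sup_{nm\le t\le(n+1)m}|y_t-y_{nm}|,\qquad
 \epsilon_n=A\kappa(\omega_n(y)+\kappa m),\qquad
 \rho_n=e^{2\epsilon_n}\big(\tfrac18+\epsilon_n\big).
\]
Let $\mathcal H_i$ be generated by $B|_{[0,im]}$ and $z_0,\eta_0,\dots,\eta_{i-1}$.

\begin{lemma}\label{lem:forget}
Let Assumption~\ref{ass:forget} hold, let $t\in[nm,(n+1)m]$ and let $i\le n$. For all $u,y$ and every $1$-Lipschitz $f:[0,1]\to\R$,
\[
 \big|\pi^{u,y}_t(f(x_t)\mid\mathcal H_i)-\pi^{u,y}_t(f(x_t))\big|\le8A\prod_{l=i}^n\rho_l .
\]
\end{lemma}

\begin{proof}
Let $g$ be the factor of the weight \eqref{eq:pi} that comes from block $l$, or from an initial part of that block. Integration by parts gives $|\log g|\le\epsilon_l$. For the two coupled copies of Assumption~\ref{ass:forget}, it gives $|\log g-\log g'|\le\kappa(\omega_l(y)+\kappa m)\|x-x'\|_\BV$. Hence $\E|g-g'|\le e^{\epsilon_l}\epsilon_l\,d(z,z')$.

For a bounded function $\varphi$ and a probability measure $\nu$ on the state space, put
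\[
 Q_l\varphi(z)=\E[g\,\varphi(z_{l+1})\mid z_l=z],\qquad(\Phi_l\nu)(\varphi)=\nu(Q_l\varphi)/\nu(Q_l1).
\]
Let $\mathsf d(\nu,\nu')\le1$ be the supremum of $|\nu(\varphi)-\nu'(\varphi)|$ over measurable $1$-Lipschitz $\varphi$. For such a $\varphi$, put $\bar\varphi=\varphi-(\Phi_l\nu')(\varphi)$. Then $|\bar\varphi|\le1$ and $\nu'(Q_l\bar\varphi)=0$. By the coupling, $Q_l\bar\varphi$ is Lipschitz with constant $e^{\epsilon_l}(\frac18+\epsilon_l)$. Since $\nu(Q_l1)\ge e^{-\epsilon_l}$,
\[
 |(\Phi_l\nu)(\varphi)-(\Phi_l\nu')(\varphi)|=\frac{|(\nu-\nu')(Q_l\bar\varphi)|}{\nu(Q_l1)}\le\rho_l\,\mathsf d(\nu,\nu').
\]
On the last block, the same computation applies with $f(x_t)$ in place of $\varphi(z_{n+1})$. It gives the factor $e^{2\epsilon_n}(A+\epsilon_n)\le8A\rho_n$.

By the Markov property, both quantities in the statement are obtained by applying $\Phi_i,\dots,\Phi_{n-1}$ and then this last step. The first starts from the point mass at $z_i$, and the second from the law of $z_i$ under $\pi^{u,y}_{im}$. Multiplying the factors proves the claim.
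\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Fix a horizon $T$ that is a multiple of $m$. Assumption~\ref{ass:bv} holds on $[0,T]$, so Appendix~\ref{app:width} applies. All bounds below are independent of $T$.

\emph{Step 1: the contraction factors.} Under $\PP$ we have $Y^k=\kappa\int x^k+\tilde\xi^k$, where $\tilde\xi=\Sigma\tilde Z$ is an $(\F_t)$-Brownian motion. The factor $\rho_l$ of neuron $k$ is therefore at most
\[
 \bar\rho^k_l=e^{2\bar\epsilon^k_l}\big(\tfrac18+\bar\epsilon^k_l\big),\qquad\bar\epsilon^k_l=A\kappa\big(\omega_l(\tilde\xi^k)+2\kappa m\big).
\]
For fixed $k$ these variables are independent in $l$, and those with $l\ge i$ are independent of $\F_{im}$. The reflection principle gives $\E e^{s\omega_l(\tilde\xi^k)}\le4e^{s^2m/2}$ for $s\ge0$. It follows that
\[
 \|e^{2\bar\epsilon^k_l}\|_{L^{2p}}\le\sqrt2\,e^{4A\kappa^2m+4pA^2\kappa^2m},\qquad
 \|\bar\epsilon^k_l\|_{L^{2p}}\le A\kappa\big(C_0\sqrt{pm}+2\kappa m\big),
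\]
with an absolute constant $C_0$. Choose $c=c(m,A)\le1$ so that, whenever $\kappa\sqrt p\le c$, these two norms are at most $2$ and $\frac18$ respectively, and also
\begin{equation}\label{eq:small}
 9A\kappa\big(\sqrt{pm}+\kappa m\big)\le\tfrac12 .
\end{equation}
By the Cauchy--Schwarz inequality, $\|\bar\rho^k_l\|_{L^p}\le\frac12$.

\emph{Step 2: the contribution of one block.} Let $t\in[nm,(n+1)m]\subset[0,T]$. Let each $f_k$ be a $1$-Lipschitz function of $x^k_t$, possibly depending on $\G_t$. For $1\le i\le n$ put $X_i=S_{im}-S_{(i-1)m}$. Given $\G_t$, row $k$ of $X_i$ is measurable with respect to the $\sigma$-field $\mathcal H^k_i$ of neuron $k$. Its covariance with $f_k$ is thus unchanged if $f_k$ is replaced by $\pi^k_t(f_k\mid\mathcal H^k_i)$. Consequently $X_i$ contributes $\E[D_iX_i\mid\G_t]$ to $J^f_t$, where $D_i$ is diagonal with entries $\pi^k_t(f_k\mid\mathcal H^k_i)-\pi^k_t(f_k)$. By Lemma~\ref{lem:forget}, the $k$th entry is bounded in absolute value by $\Theta_k=8A\prod_{l=i}^n\bar\rho^k_l$.

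We use the Lieb--Thirring inequality \cite{Ara}: for positive semidefinite $P,M$ and $q\ge1$, one has $\tr(PMP)^q\le\tr(P^qM^qP^q)$. With $P=\diag(\Theta_k)$, $M=X_iX_i^\top$ and $q=p/2$, it gives
\[
 \|D_iX_i\|_p^p\le\|PX_i\|_p^p\le\sum_k\Theta_k^p\,\big((X_iX_i^\top)^{p/2}\big)_{kk}.
\]
The matrix $X_i$ is $\F_{im}$-measurable, and each $\Theta_k$ is independent of $\F_{im}$. Taking expectations and using Step 1, we get
\[
 \|D_iX_i\|_{(p)}\le8A\,2^{-(n-i+1)}\|X_i\|_{(p)} .
\]

\emph{Step 3: summation.} Sum over $i$, and bound the contribution of $S_t-S_{nm}$ as in \eqref{eq:cond}. Lemma~\ref{lem:incr} then yields
\begin{equation}\label{eq:closed}
 \|J^f_t\|_{(p)}\le9A(\kappa j_T+4\Lambda)\big(\sqrt{pm}+\kappa m\big).
\end{equation}
Take $f_k=x^k_t$ and the supremum over $t\le T$. By \eqref{eq:small}, $\kappa j_T\le\frac12(\kappa j_T+4\Lambda)$. Since $j_T$ is finite, $\kappa j_T\le4\Lambda$. Inserting this in \eqref{eq:closed} gives
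\[
 \|J^f_t\|_{(p)}\le72A(\sqrt m+m)\sqrt p\,K^{1/2+1/p}.
\]
For $L_t=\phi(x_t)$, the functions $f_k$ in \eqref{eq:loss} are $1$-Lipschitz in $x^k_t$, which proves the first bound. The second is the case $p=2$ with $f_k=x^k_t$.
\end{proof}

\section{Two-state neurons}\label{app:wc}

\begin{proof}[Proof of Proposition~\ref{prop:wc}]
Realise each neuron by thinning Poisson measures contained in its seed, with $dv=-v\,dt+dI$. Repeat Steps 2--4 of the proof of Theorem~\ref{thm:equiv} with $B$ omitted, so that $I=U$. Under $\PP$ this gives \eqref{eq:two}. The derivations of \eqref{eq:bayes} and \eqref{eq:innov} use only that $x$ is bounded and has finite variation. It remains to compute the unit and to replace Step 1.

Fix $u$, which determines $v$, and put $p_t(i)=\E[\mathbf 1_{\{x_t=i\}}g_t]>0$. For smooth $y$, the forward equations are
\[
 \dot p(1)=\lambda(v)p(0)-\mu p(1)+(\kappa\dot y-\kappa^2/2)\,p(1),\qquad\dot p(0)=\mu p(1)-\lambda(v)p(0).
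\]
Thus $\theta=\log(p(1)/p(0))$ satisfies
\[
 d\theta=\big(\lambda(v)(1+e^{-\theta})-\mu(1+e^\theta)-\kappa^2/2\big)\,dt+\kappa\,dy .
\]
The number of jumps of $x$ has all exponential moments. So $p$ depends continuously on $y$ in the uniform norm, and the equation holds in integrated form for every $y\in\mathcal C$. With $r=(1+e^{-\theta})^{-1}$, the rate network becomes
\begin{equation}\label{eq:theta}
\begin{aligned}
 dv&=(-v+Wr)\,dt+d\beta,\\
 d\theta^k&=\big(\lambda(v^k)(1+e^{-\theta^k})-\mu(1+e^{\theta^k})+\kappa^2(r^k-\tfrac12)\big)\,dt+\kappa\,d\xi^k .
\end{aligned}
\end{equation}
The noise is additive and the drift is $C^1$. The drift of $v$ has linear growth, and that of $\theta^k$ points towards $0$ when $|\theta^k|$ is large. Hence \eqref{eq:theta} has a unique global solution for every continuous $b$. This solution is non-anticipative and $C^1$ in $W$, which replaces Step 1. Finally, It\^o's formula for $r=(1+e^{-\theta})^{-1}$ turns \eqref{eq:theta} into \eqref{eq:wc}.
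\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:both}]
Differentiating \eqref{eq:theta} gives $\partial v_t=\int_0^te^{-(t-s)}a_s\,ds$, with $a=W\partial r+Hr$ and $\partial r^k=r^k(1-r^k)\partial\theta^k$. It also gives
\[
 d(\partial\theta^k)=\big(-\alpha^k\partial\theta^k+\chi^k\partial v^k\big)\,dt+\kappa(\partial\Sigma\,db)^k,
\]
where
\[
 \alpha^k=\lambda(v^k)e^{-\theta^k}+\mu e^{\theta^k}-\kappa^2r^k(1-r^k),\qquad\chi^k=\lambda'(v^k)(1+e^{-\theta^k}).
\]
Put $c_0=2\sqrt{\lambda_-\mu}$ and $\gamma=\min(1,c_0/4)$, and suppose that $\kappa^2\le2c_0$. Then
\[
 \alpha^k\ge\tfrac12\big(\lambda_-e^{-\theta^k}+\mu e^{\theta^k}\big)\ge2\gamma .
\]
Hence $|\chi^k|\le A_0\alpha^k$ for a constant $A_0>0$ that depends only on $\lambda$ and $\mu$.

Write $E^k(s,t)=\exp(-\int_s^t\alpha^k)$. We have
\begin{equation}\label{eq:E}
 E^k(s,t)\le e^{-\gamma(t-s)}E^k(s,t)^{1/2},\qquad\int_0^t\alpha^k_sE^k(s,t)^{1/2}ds\le2 .
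\end{equation}
Variation of constants and integration by parts give $\partial\theta^k_t=\int_0^tP^k(t,u)a^k_u\,du+\kappa(\partial\Sigma\,\zeta^k_t)^k$, where
\[
 P^k(t,u)=\int_u^tE^k(s,t)\chi^k_se^{-(s-u)}ds,\qquad
 \zeta^k_t=E^k(0,t)b_t+\int_0^t\alpha^k_sE^k(s,t)(b_t-b_s)\,ds .
\]
By \eqref{eq:E}, for every $k$ we have $|P^k(t,u)|\le2A_0e^{-\gamma(t-u)}$ and $|\zeta^k_t|\le3b^*_t$, where $b^*_t=\sup_{s\le t}e^{-\gamma(t-s)}|b_t-b_s|$.

Let $n_t$ be the operator norm of $H\mapsto\partial\theta_t$. Using Lemma~\ref{lem:sigma} and $r(1-r)\le\frac14$, we obtain
\begin{equation}\label{eq:n}
 n_t\le2A_0\int_0^te^{-\gamma(t-u)}\Big(\frac\kappa8n_u+\sqrt K\Big)du+6b^*_t .
\end{equation}
The partial derivatives of the multilinear extension of $\phi$ are bounded by the $\ell_k$. Hence $|\nabla_W\hat L_t|\le|\ell|\,n_t/4$.

On any finite horizon, \eqref{eq:n} and Gronwall's inequality bound $n_t$ by a constant times $\sqrt K+\|b\|_\infty$, uniformly in $W\in\W$. We may therefore differentiate the identity $\E_WL_t=\E\hat L_t$ of Proposition~\ref{prop:wc} under the expectation.

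Finally, Doob's inequality for the time-reversed Brownian motion gives
\[
 \|b^*_t\|_{L^2}\le\sum_{j\ge0}e^{-\gamma j}\sqrt{8K(j+1)}=:C_\gamma\sqrt K .
\]
Suppose also that $\kappa\le2\gamma/A_0$. Take $L^2$ norms in \eqref{eq:n} and the supremum over a finite horizon. This gives $\|n_t\|_{L^2}\le(4A_0/\gamma+12C_\gamma)\sqrt K$ for all $t$.
\end{proof}

\section{SLIF neurons}\label{app:ex}

\begin{lemma}\label{lem:examples}
Consider the neuron of Section~\ref{sec:ssnn} that fires with intensity $\lambda(v_{t-})\le\lambda_+$, except during a period of length $\delta$ after each spike.
\begin{enumerate}[label=(\roman*)]
\item If $\log\lambda$ is Lipschitz, and $v$ is reset to a constant or by subtracting a constant, then Assumption~\ref{ass:lip} holds.
\item If $\sigma_2=0$, $\lambda\ge\lambda_->0$ and $v$ is reset to a constant, then Assumption~\ref{ass:forget} holds.
\end{enumerate}
\end{lemma}

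\begin{proof}
(i) Condition on the initial state and on $\check\imath$. An admissible sequence of spike times $\tau_1<\dots<\tau_n\le t$ has density $\prod_j\lambda(v_{\tau_j-})\exp(-\int\lambda(v_s)\,ds)$, where the integral runs over the non-refractory times in $[0,t]$. For fixed spike times, adding $\int a$ to the input changes $v$ by at most $(\sigma_1/\sqrt2)\int_0^t|a|$. Moreover $n\le1+T/\delta$, and both $\lambda$ and $\log\lambda$ are Lipschitz. The logarithm of the density therefore changes by at most a constant times $\int_0^t|a|$.

(ii) Take $z=(v,e,x)$, where $e$ is the time since the last spike, capped at $\delta$, and $0\le x\le\exp(-\mu_2e)$. Put $d(z,z')=|x-x'|$ if $(v,e)=(v',e')$, and $d(z,z')=1$ otherwise. Let $\eta_n$ be a unit-rate Poisson measure on the product of block $n$ and $[0,\lambda_+]$. A point $(t,s)$ produces a spike if the neuron is not refractory and $s\le\lambda(v_{t-})$.

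Once $(v,e)$ agree in the two copies, their spikes agree and $x-x'$ decays at rate $\mu_2$. Now consider an interval of length $2\delta$. Suppose that its first half contains no point, and that its second half contains a point, the earliest of which has $s\le\lambda_-$. This has probability
\[
 q=e^{-\lambda_+\delta}(1-e^{-\lambda_+\delta})\lambda_-/\lambda_+>0 .
\]
On this event both copies fire at that point, whatever their states and input, and $(v,e)$ agree from then on. Using disjoint intervals in the first half of the block, we obtain
\[
 \E\,d(z_{n+1},z'_{n+1})\le\big((1-q)^{\lfloor m/(4\delta)\rfloor}+e^{-\mu_2m/2}\big)\,d(z,z').
\]
The factor is at most $\frac18$ for large $m$. On a block, $\|x\|_\BV\le A_1:=2+m/\delta+\mu_2m$. Finally, $\|x-x'\|_\BV\le2|x_{nm}-x'_{nm}|$ if $(v,e)$ agree initially, and $\|x-x'\|_\BV\le2A_1$ otherwise. So $A=2A_1$ satisfies the remaining requirements.
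\end{proof}

\end{document}
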